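\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\xs}{x^\star}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\medskip\noindent$\bullet$ \textbf{#1}}

\title{Inference for Newton Methods with\\ Any Number of Sketch-and-Project Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online sketched Newton methods replace each Newton solve by $\tau$ steps of a randomized solver, and their known limit theorems require $\tau$ to exceed a threshold. We study when such a threshold is needed. For the accelerated method of Du, Rebrova, Derezi\'nski and Na, left unchanged, we prove almost-sure convergence, the functional central limit theorem and the validity of random scaling for \emph{every} $\tau\ge1$ when the projection metric is the Hessian estimate. The same holds for the identity metric with Gaussian sketches or with a quadratic loss. Only second moments are assumed. For the identity metric in general, a threshold is unavoidable. If $\gamma_S$ bounds the mean projection from below and $\kappa$ bounds the condition number, the theorem holds when $(1-\gamma_S)^\tau\sqrt\kappa\le1$. Once this quantity exceeds an absolute constant, the iterates can oscillate forever on a strongly convex problem. Already in the plane, the Hessian metric is the only continuous choice, up to scaling, that needs no threshold. The positive results extend to the gradient-averaged method of Wang, Ye and Na.
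\end{abstract}

\section{Introduction}

Given a stream of independent samples $\xi_0,\xi_1,\ldots\sim\mathcal P$, we wish to estimate the solution $\xs$ of
\begin{equation}\label{prob}
\min_{x\in\R^d} f(x)=\E_{\xi\sim\mathcal P}[F(x;\xi)]
\end{equation}
and to report confidence intervals for it. For stochastic gradient descent, the average $\bar x_t=\sum_{i<t}x_i/t$ is asymptotically normal \cite{Ruppert,PJ} with the optimal covariance
\[
\Omega^\star=(B^\star)^{-1}\operatorname{cov}(\nabla F(\xs;\xi))(B^\star)^{-1},\qquad B^\star=\nabla^2f(\xs).
\]
A functional central limit theorem (FCLT) then gives intervals by random scaling, with no need to estimate $\Omega^\star$ \cite{Lee}.

Online Newton methods are less sensitive to conditioning, but they solve a linear system for each sample. Na and Mahoney \cite{NM} replaced this solve by $\tau$ steps of the sketch-and-project method \cite{GR}, and inference for their method was developed further in \cite{Kuang,DZWN}. Wang, Du and Na \cite{WDN} brought in the Nesterov acceleration of \cite{GHRS,DLNR}. Du, Rebrova, Derezi\'nski and Na \cite{DRDN} then allowed a general projection metric $E_t$, and pointed out that taking $E_t$ equal to the Hessian estimate $B_t$ can be cheaper than $E_t=I$. Their method is called GASN. Their main theorem is
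\begin{equation}\label{fclt}
\frac1{\sqrt t}\sum_{i<\lfloor rt\rfloor}(x_i-\xs)\Longrightarrow(\Xi^\star)^{1/2}W_d(r),\qquad r\in[0,1],
\end{equation}
where $W_d$ is a standard Brownian motion and $\Xi^\star\succeq\Omega^\star$ is explicit. It is proved under the condition
\begin{equation}\label{old}
\tau\bigl(1-\sqrt{\mu_t/\nu_t}\bigr)^{\tau-2}\le\frac{\gamma_H\sqrt{\gamma_E}}{4\Upsilon_H\sqrt{\Upsilon_E}}\qquad\text{for all }t.
\end{equation}
Here $(\mu_t,\nu_t)$ are the solver parameters, and $[\gamma_H,\Upsilon_H]$ and $[\gamma_E,\Upsilon_E]$ contain the spectra of $B_t$ and $E_t$. Most recently, Wang, Ye and Na \cite{WYN}, working with $E_t=I$, removed the uniform bounds on the sampled Hessians. They also showed that averaging the gradients reduces $\Xi^\star$ to $\Omega^\star$. Their results keep a condition of the form \eqref{old}.

This condition is demanding. For sketches with $s$ columns it forces $\tau s>d$, so each solve uses more sketched equations than there are unknowns (Remark~\ref{rem:size}). For $d=40$ and $s=1$ it forces $\tau\ge280$, whereas the simulations in \cite{DRDN} use $\tau\in\{5,10\}$. To our knowledge, it has not been known whether any such condition is necessary.

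\head{Our contributions.} We show that the answer depends on the projection metric.

\textbf{(a) No threshold for the Hessian metric.} With $E_t=B_t$, the iterates converge almost surely and \eqref{fclt} holds for every $\tau\ge1$ and every nondegenerate sketching distribution. The same is true for $E_t=I$ if the sketches are Gaussian or the loss is quadratic. For any stabilizing metric and any $\tau$, \eqref{fclt} holds conditionally on convergence (Theorems~\ref{thm:conv} and~\ref{thm:fclt}).

\textbf{(b) A sharp threshold for the identity metric.} Let $E_t=I$, $\mu_t\ge\gamma_S$ and $\Upsilon_H/\gamma_H\le\kappa$. Over this class, the critical number of steps for \eqref{fclt} is
\[
\frac{\log\kappa+O(1)}{2\log(1/(1-\gamma_S))},
\]
with an absolute constant in the $O(1)$ (Corollary~\ref{cor:sharp}). Below it, GASN can fail to converge. No fixed $\tau$ suffices for coordinate sketches. In the plane, every continuous metric rule other than $E_t\propto B_t$ fails on some problem (Theorem~\ref{thm:fail}).

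\textbf{(c) Weaker assumptions.} The normality results of \cite{WDN,DRDN,WYN} assume more than two moments of the gradient noise, strong convexity of $f$, and a moment of the condition number of the sketch. We need only two moments, which are required to define $\Omega^\star$. We assume convexity with curvature only at $\xs$, and no moment of the sketch.

\textbf{(d) Gradient averaging.} The results in (a) and (c) also hold for the method of \cite{WYN}, with limiting covariance $\Omega^\star$ (Theorem~\ref{thm:ga}).

\medskip
Two observations drive the proofs. First, the \emph{mean} error of the accelerated solver is strictly smaller than its initial error after any number of steps. This makes $\xs$ locally stable for every $\tau$. Second, away from $\xs$ the mean step may point uphill unless the metric is compatible with $B_t$. In that case we build an objective for which the mean dynamics is a relaxation oscillator of van der Pol type \cite{vdP}, and we show that Hessian averaging does not remove the oscillation.

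\head{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_E^2=x^\top Ex$, $\Delta_t=x_t-\xs$, $\nabla f_t=\nabla f(x_t)$ and $f^\star=f(\xs)$. The letter $C$ denotes deterministic constants that do not depend on $t$ and may change between lines. The arrow $\Longrightarrow$ denotes weak convergence in the Skorokhod space.

\section{Online Newton with Few Sketch-and-Project Steps}\label{sec:method}

We recall the method of \cite{DRDN}. Let $B,E\succ0$ and let $S\in\R^{d\times s}$ be a random sketch. Let $\tilde Z$ be the orthogonal projection onto the range of $E^{-1/2}BS$, and let $Z=\E[\tilde Z]$. When $Z\succ0$, put
\[
\mu=\lambda_{\min}(Z),\qquad \nu=\bigl\|Z^{-1/2}\E[\tilde ZZ^{-1}\tilde Z]Z^{-1/2}\bigr\|,\qquad\theta=\sqrt{\mu/\nu}.
\]
By \cite[Lemma 2]{GHRS} we have $1\le\nu\le1/\mu$, that is, $\theta^2\le\mu\le\theta$. Set $\gamma=1/\sqrt{\mu\nu}$, $\alpha=1/(1+\gamma\nu)$ and $\beta=1-\theta$. To solve $Bz=-g$, the solver starts from $z_0=v_0=0$, draws independent copies $S_0,\ldots,S_{\tau-1}$ of $S$, and iterates
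\begin{equation}\label{gas}
\begin{aligned}
y_j&=\alpha v_j+(1-\alpha)z_j, & \omega_j&=E^{-1}BS_j(S_j^\top BE^{-1}BS_j)^\dagger S_j^\top(By_j+g),\\
z_{j+1}&=y_j-\omega_j, & v_{j+1}&=\beta v_j+(1-\beta)y_j-\gamma\omega_j.
\end{aligned}
\end{equation}
The output is linear in $g$. We write it as
\[
z_\tau=-\tilde Mg,\qquad \tilde M=(I-\tilde K)B^{-1},\qquad\text{and set}\qquad K=\E[\tilde K],\quad M=\E[\tilde M].
\]
A subscript $t$ means evaluation at $(B_t,E_t)$ with the sketches of iteration $t$. With $g_t=\nabla F(x_t;\xi_t)$, GASN is the recursion
\begin{equation}\label{update}
x_{t+1}=x_t-\varphi_t\tilde M_tg_t,\qquad\varphi_t=C_\varphi(t+1)^{-\varphi},\quad C_\varphi>0,\quad\varphi\in(1/2,1).
\end{equation}
In \cite{DRDN}, $B_0=I$ and $B_t$ is the Hessian average $\bar H_t=\frac1t\sum_{i<t}\nabla^2F(x_i;\xi_i)$.

\begin{lemma}[\textbf{Mean contraction}]\label{lem:poly}
For every $\tau\ge1$ there is a real polynomial $p_\tau$ with $K=E^{-1/2}p_\tau(Z)E^{1/2}$ and
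\[
\|p_\tau(Z)\|\le\rho:=(1-\theta)^\tau+\tau(\theta-\mu)(1-\theta)^{\tau-1}\le(1-\mu)^\tau<1.
\]
In particular, $I-K$ is diagonalizable with eigenvalues in $(0,2)$.
\end{lemma}

\begin{remark}[\textbf{Comparison to prior works}]
The polynomial $p_\tau$, its two-term recursion and the bound $1-\theta$ on its characteristic roots are due to \cite{WDN}. That paper deduces $\|p_\tau(Z)\|\le2\tau(1-\theta)^{\tau-2}$, which exceeds one for small $\tau$. The bound $\rho$ keeps the accelerated rate and is always below one. For $\tau=1$ and $E=B$, \eqref{gas} is a randomized subspace Newton step, whose descent property is known \cite{RSN}. Limit theorems for first-order methods with random search directions are given in \cite{CLLZ,Gbaguidi}.
\end{remark}

\begin{remark}[\textbf{Size of the earlier threshold}]\label{rem:size}
Since $\Tr Z\le s$, we have $\mu\le s/d$. Taking traces in $\E[\tilde ZZ^{-1}\tilde Z]\preceq\nu Z$ gives $d\le\nu s$. Hence $\theta\le s/d$. Condition \eqref{old} therefore requires $\tau\ge2$ and $\tau(1-s/d)^{\tau-2}\le1/4$. The left side is at least $2/e$ when $2\le\tau\le d/s$. For $d/s=40$, the inequality first holds at $\tau=280$.
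\end{remark}

\section{Assumptions and Global Convergence}\label{sec:conv}

Let $(\F_t)$ be a filtration to which the samples and sketches are adapted, and write $\E_t=\E[\,\cdot\mid\F_{t-1}]$. The sample and the $\tau$ sketches of iteration $t$ are independent of one another and of $\F_{t-1}$. The initial values $x_0$ and $B_0,E_0\succ0$ are deterministic.

\begin{assumption}\label{a1}
The function $f$ is convex and twice continuously differentiable with bounded Hessian. It has a minimizer $\xs$ with $B^\star\succ0$, and $\|\nabla^2f(x)-B^\star\|\le C\|x-\xs\|$ for all $x$.
\end{assumption}

\begin{assumption}\label{a2}
Each $F(\cdot;\xi)$ is twice continuously differentiable, and its gradient and Hessian are unbiased for those of $f$. We have $\E\|\nabla F(x;\xi)\|^2\le C(1+f(x)-f^\star)$ for all $x$. For some $r_0>0$, we have $\E\|\nabla^2F(x;\xi)\|^2\le C$ whenever $\|x-\xs\|\le r_0$.
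\end{assumption}

\begin{assumption}\label{a3}
For each $v\ne0$, $\PP(S^\top v\neq0)>0$. For $t\ge1$, the matrices $B_t,E_t$ are symmetric and $\F_{t-1}$-measurable, and for positive constants,
\[
\gamma_HI\preceq B_t\preceq\Upsilon_HI,\qquad\gamma_EI\preceq E_t\preceq\Upsilon_EI,\qquad\|B_t-B^\star\|\le C\|\bar H_t-B^\star\|.
\]
\end{assumption}

All three follow from the assumptions of \cite{DRDN}, where the sampled Hessians have spectra in $[\gamma_H,\Upsilon_H]$ and $B_t=\bar H_t$. Without such bounds, one may regularize $\bar H_t$ whenever its spectrum leaves $[\gamma_H,\Upsilon_H]$. This satisfies Assumption~\ref{a3} if the interval contains the spectrum of $B^\star$ in its interior. Clipping is used for this purpose in \cite{WYN}, where the levels may also vary with $t$; we keep them fixed. With this safeguard, linear and logistic regression with Gaussian covariates are covered.

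Let $\chi_t$ be the condition number of $E_t^{1/2}B_t^{-1}E_t^{1/2}$. It measures how far $E_t$ is from a multiple of $B_t$.

\begin{theorem}[\textbf{Almost-sure convergence}]\label{thm:conv}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $\tau\ge1$. Then $x_t\to\xs$ almost surely in each of the following cases.
\begin{itemize}
\item[(i)] $E_t=B_t$ for $t\ge1$.
\item[(ii)] $E_t$ commutes with $B_t$ for $t\ge1$, and $QS$ has the law of $S$ for every orthogonal matrix $Q$.
\item[(iii)] Every $F(\cdot;\xi)$ is quadratic, and $E_t$ converges almost surely to a deterministic matrix $E^\star$.
\item[(iv)] For a constant $\delta>0$ and all $t\ge1$, \ $\rho_t\le(1-\delta)\,2\sqrt{\chi_t}/(1+\chi_t)$.
\end{itemize}
\end{theorem}

Cases (i)--(iii) place no restriction on $\tau$, and (ii) includes $E_t=I$ with standard Gaussian sketches. Condition \eqref{old} implies (iv) with $\delta=3/4$, because $\rho_t\le\tau(1-\theta_t)^{\tau-1}$ and $\chi_t\le\Upsilon_H\Upsilon_E/(\gamma_H\gamma_E)$.

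\section{Uncertainty Quantification for Any Number of Steps}\label{sec:inf}

\subsection{Functional central limit theorem}

Let $\C=\{x_t\to\xs\}$. We suppose that $\PP(\C)>0$ and write $\PP_\C=\PP(\,\cdot\mid\C)$. In the cases of Theorem~\ref{thm:conv}, $\PP_\C=\PP$.

\begin{assumption}\label{a4}
There is a deterministic $E^\star$ such that, under $\PP_\C$, $E_t\to E^\star$ almost surely and $\sum_{i<t}\|E_i-E^\star\|^2=o_p(t^\varphi)$.
\end{assumption}

This holds automatically for $E_t=I$ and for $E_t=B_t$ (Lemma~\ref{lem:rates}). The corresponding assumption of \cite{DRDN} makes the sum $O_p(t^{1-\varphi})$, so it is stronger. A star on $\tilde K,K,\tilde M,M$ means evaluation at $(B^\star,E^\star)$.

\begin{theorem}[\textbf{Functional CLT for every $\tau$}]\label{thm:fclt}
Let Assumptions~\ref{a1}--\ref{a3} and~\ref{a4} hold and let $\tau\ge1$. Then \eqref{fclt} holds under $\PP_\C$, with
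\[
\Xi^\star=(I-K^\star)^{-1}\E\bigl[(I-\tilde K^\star)\Omega^\star(I-\tilde K^\star)^\top\bigr](I-K^\star)^{-\top}.
\]
In particular, in each case of Theorem~\ref{thm:conv}, both \eqref{fclt} and $\sqrt t(\bar x_t-\xs)\xrightarrow{d}\mathcal N(0,\Xi^\star)$ hold without conditioning.
\end{theorem}

By the comment after Theorem~\ref{thm:conv}, this contains the central limit theorem and the FCLT of \cite{DRDN}. Conditioning on convergence is a familiar device in stochastic approximation; see, for example, \cite{DK}.

\subsection{Online inference and gradient averaging}

Following \cite{Lee}, define the random scaling matrix $V_t=t^{-2}\sum_{i=1}^ti^2(\bar x_i-\bar x_t)(\bar x_i-\bar x_t)^\top$.

\begin{corollary}[\textbf{Random scaling}]\label{cor:rs}
In the setting of Theorem~\ref{thm:fclt}, let $\Omega^\star\succ0$ and $w\neq0$. Under $\PP_\C$,
\[
\frac{\sqrt t\,w^\top(\bar x_t-\xs)}{\sqrt{w^\top V_tw}}\xrightarrow{d}\frac{W_1(1)}{\bigl(\int_0^1(W_1(r)-rW_1(1))^2\,dr\bigr)^{1/2}}.
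\]
\end{corollary}

A small $\tau$ does have a price in variance. The matrix $Y=(\Omega^\star)^{-1/2}(I-K^\star)^{-1}(I-\tilde K^\star)(\Omega^\star)^{1/2}$ has mean $I$ and rank at most $s\tau$. Hence
\[
\Tr\bigl((\Omega^\star)^{-1}\Xi^\star\bigr)=\E\|Y\|_F^2\ge\E(\Tr Y)^2/(s\tau)\ge d^2/(s\tau).
\]
Wang, Ye and Na \cite{WYN} showed that, for large $\tau$, the excess variance disappears if $g_t$ is replaced in \eqref{update} by the moving average
\begin{equation}\label{ga}
\bar g_t=(1-\eta_t)\bar g_{t-1}+\eta_tg_t,\qquad\eta_t=C_\eta(t+1)^{-\eta},\quad C_\eta\in(0,1],\quad\tfrac12<\eta<\varphi.
\end{equation}
We take $\bar g_{-1}=0$. Our arguments remove the threshold from their result as well.

\begin{theorem}[\textbf{Gradient averaging}]\label{thm:ga}
Replace $g_t$ by $\bar g_t$ in \eqref{update}. Then Theorem~\ref{thm:conv} remains true. Suppose also that Assumption~\ref{a4} holds with $t^\eta$ in place of $t^\varphi$, as it does for $E_t=I$ and $E_t=B_t$. Then Theorem~\ref{thm:fclt} and Corollary~\ref{cor:rs} hold for every $\tau\ge1$, with $\Omega^\star$ in place of $\Xi^\star$.
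\end{theorem}

\section{Necessity of a Threshold for Other Metrics}\label{sec:fail}

Call an instance \emph{regular} if it has the following form. The loss is $F(x;\xi)=f(x)+\xi^\top x$ with $\xi\sim\mathcal N(0,I)$. The Hessian of $f$ is Lipschitz with spectrum in $[\gamma_H,\Upsilon_H]$, and $B_0=I$, $B_t=\bar H_t$. The sketch takes finitely many values, and Assumption~\ref{a3} holds. With $E_t=I$, such an instance meets every hypothesis of \cite{DRDN} except possibly \eqref{old}.

We say that GASN \emph{fails} on an instance if, for every $x_0$, $C_\varphi$ and $\varphi$,
\[
\PP\bigl(\liminf_t\|x_t-\xs\|>0\bigr)>0\qquad\text{and}\qquad\sqrt t(\bar x_t-\xs)\text{ is not tight}.
\]

\begin{theorem}[\textbf{Failure of GASN}]\label{thm:fail}
Let $d=2$, let $\tau\ge1$ be arbitrary, and put $C_0=3\cdot10^6$.
\begin{itemize}
\item[(a)] Let $E_t=I$ and $\gamma_S\in(0,1)$. GASN fails on a regular instance with $\mu_t=\gamma_S$ for all $t$ and $\Upsilon_H/\gamma_H\le C_0^2(1-\gamma_S)^{-2\tau}$.
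\item[(b)] Let $E_t=I$ and let $S$ be a uniformly chosen coordinate vector. GASN fails on a regular instance.
\item[(c)] Let $E_t=\mathcal E(B_t)$, where $\mathcal E$ is a continuous map of the positive definite matrices into themselves. GASN fails on some regular instance if and only if $\mathcal E(B)$ is not a multiple of $B$ for some $B$.
\end{itemize}
\end{theorem}

In higher dimensions, the probability of non-convergence in (a) can be made arbitrarily close to one by taking independent copies; see the end of Appendix~\ref{app:fail}.

\begin{corollary}[\textbf{Sharp threshold}]\label{cor:sharp}
Fix $\gamma_S\in(0,1)$ and $\kappa>1$. Consider all problems that satisfy Assumptions~\ref{a1}--\ref{a3} with $E_t=I$, $\mu_t\ge\gamma_S$ and $\Upsilon_H/\gamma_H\le\kappa$. If $(1-\gamma_S)^\tau\sqrt\kappa\le1$, then almost-sure convergence and \eqref{fclt} hold for all of them. If $(1-\gamma_S)^\tau\sqrt\kappa\ge C_0$, then both fail for one of them.
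\end{corollary}

Indeed, in the first case $\rho_t(1+\chi_t)/(2\sqrt{\chi_t})\le(1+\kappa)/(2\kappa)<1$, so case (iv) applies. The second case is Theorem~\ref{thm:fail}(a).

\section{Conclusion}

The number of sketching steps affects the validity of inference only through global convergence. With the Hessian metric one step is enough. With the identity metric the worst case requires a number of steps that grows logarithmically in the condition number. We have not optimized $C_0$. The instance behind Corollary~\ref{cor:sharp} has $\mu\nu=1$, so the threshold is sharp in terms of $(\gamma_S,\kappa)$. The exact threshold for a prescribed pair $(\mu,\nu)$ remains open.

\appendix
\numberwithin{equation}{section}

\section{Preparation Lemmas}

For a sequence $u=(u_i)$ put $|u|_t=\max_{n\le t}\|\sum_{i<n}u_i\|$. We write $u\simeq u'$ if $|u-u'|_t=o_p(\sqrt t)$ under $\PP_\C$. In pathwise bounds, $O(1)$ is a finite random variable that does not depend on $t$. We use the following standard facts.

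\begin{itemize}
\item[(F1)] \emph{Robbins--Siegmund} \cite{RS}. Let $U_t,a_t,b_t,c_t\ge0$ be $\F_{t-1}$-measurable with $\E_tU_{t+1}\le(1+a_t)U_t-b_t+c_t$. If $\sum(a_t+c_t)<\infty$ almost surely, then almost surely $U_t$ converges and $\sum b_t<\infty$.
\item[(F2)] \emph{Kantorovich.} If $N\succ0$ has condition number $\chi$, then $\|v\|\|Nv\|\le\frac{1+\chi}{2\sqrt\chi}v^\top Nv$.
\item[(F3)] \emph{Chung} \cite{Chung}. If $0\le a_{t+1}\le(1-ct^{-p})a_t+Ct^{-p-q}$ for large $t$, with $c,q>0$ and $0<p<1$, then $a_t=O(t^{-q})$.
\item[(F4)] If $v_i$ are martingale differences and $\sum_{i<t}\E_i\|v_i\|^2=o_p(t)$ under $\PP_\C$, then $v\simeq0$. Indeed, stopping the martingale and applying Doob's inequality gives $\PP(|v|_t>a\sqrt t,\ \sum_{i<t}\E_i\|v_i\|^2\le bt)\le b/a^2$.
\item[(F5)] Let $\zeta_i$ be a fixed centered, square-integrable function of the sample and sketches of iteration $i$. Then Donsker's theorem for $(\zeta_i)$ also holds under $\PP_\C$. Indeed, finitely many terms do not affect the limit, so it holds given any event of $\F_k$ with positive probability, and such events approximate $\C$.
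\end{itemize}

The next lemma is a pathwise form of the averaging argument of \cite{PJ}. It needs no moments.

\begin{lemma}\label{lem:avg}
(a) If $d_t\downarrow0$ is deterministic, then $|(d_iv_i)|_t\le\epsilon|v|_t+O(1)$ for every $\epsilon>0$ and every sequence $v$.

Now let $y_{t+1}=(I-a_tG)y_t+a_tu_t$, where $a_t=C_a(t+1)^{-a}$ with $C_a>0$ and $0<a<1$, and $G$ is diagonalizable with positive eigenvalues.

(b) We have $|y|_t\le C|u|_t+O(1)$.

(c) If $t^{-1/2}\sum_{i<\lfloor rt\rfloor}u_i$ converges weakly under $\PP_\C$ to a continuous process, then $Gy\simeq u$.
\end{lemma}

\begin{proof}
Summation by parts gives $\|\sum_{i=k}^{n-1}d_iv_i\|\le2d_k|v|_t$ for $k<n\le t$. Taking $k$ large proves (a).

For (b) and (c) we may assume that $G=\lambda>0$ is a scalar. Put $w_n=y_n/a_{n-1}$ and $d_i=((i+1)^a-i^a)/C_a$, so that $d_i\downarrow0$. Summing $\lambda y_i-u_i=(y_i-y_{i+1})/a_i$ gives
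\begin{equation}\label{sbp}
\sum_{i<n}(\lambda y_i-u_i)=\sum_{i<n}d_iy_i-w_n.
\end{equation}
Also $w_{n+1}=q_nw_n+u_n$, where $q_n=(1-\lambda a_n)a_{n-1}/a_n$ lies in $[0,1-\lambda a_n/2]$ for all $n\ge n_0$, for some $n_0\ge1$. For $i\ge n_0$ the weights $\prod_{j=i+1}^{n-1}q_j$ lie in $[0,1]$ and are nondecreasing in $i$. So summation by parts gives, for $n_0\le k<n$,
\begin{equation}\label{wbound}
|w_n|\le e^{-\lambda(n-k)a_n/2}|w_k|+\max_{k\le i<n}\Bigl|\sum_{j=i}^{n-1}u_j\Bigr|.
\end{equation}
With $k=n_0$ this yields $\max_{n\le t}|w_n|\le2|u|_t+O(1)$. Then \eqref{sbp} and (a) with $\epsilon=\lambda/2$ prove (b).

In (c) we have $|u|_t=O_p(\sqrt t)$, so $(d_iy_i)\simeq0$ by (a) and (b). For $n_0<n\le t$, apply \eqref{wbound} with $k=\max(n_0,n-\lceil\epsilon t\rceil)$. The first term is at most $|w_{n_0}|+e^{-\lambda\epsilon ta_t/2}O_p(\sqrt t)=o_p(\sqrt t)$. For large $t$, the second is at most $\sqrt t$ times the modulus of continuity of the rescaled partial sums at scale $2\epsilon$. Letting $t\to\infty$ and then $\epsilon\to0$ shows that $\max_{n\le t}|w_n|=o_p(\sqrt t)$. Now (c) follows from \eqref{sbp}.
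\end{proof}

\section{Proofs in Sections \ref{sec:method} and \ref{sec:conv}}

\subsection{Proof of Lemma \ref{lem:poly}}

Put $\hat z_j=E^{1/2}(z_j+B^{-1}g)$ and $\hat w_j=\alpha E^{1/2}(v_j-z_j)$. Then $E^{1/2}\omega_j=\tilde Z_j(\hat z_j+\hat w_j)$, and \eqref{gas} becomes
\begin{equation}\label{hat}
\hat z_{j+1}=(I-\tilde Z_j)(\hat z_j+\hat w_j),\qquad\hat w_{j+1}=b\hat w_j-c\tilde Z_j(\hat z_j+\hat w_j),\qquad\hat w_0=0,
\end{equation}
where $b=\frac{1-\theta}{1+\theta}$ and $c=\frac{1/\nu-\theta}{1+\theta}$. Note that $0\le c\le b\le\beta<1$. The sketches are independent, so taking expectations replaces $\tilde Z_j$ by $Z$. Thus $K=E^{-1/2}p_\tau(Z)E^{1/2}$, where $p_j=p_j(z)$ is defined by
\[
p_{j+1}=\zeta(p_j+w_j),\qquad w_{j+1}=-ep_j+(b-e)w_j,\qquad(p_0,w_0)=(1,0),
\]
with $\zeta=1-z$ and $e=cz$. We record that $p_\tau(0)=1$ and $p_\tau(1)=0$, and that the coefficients of $p_\tau$ are bounded in terms of $\tau$ alone.

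The function $\psi(r)=r^\tau+\tau r^{\tau-1}(1-\mu-r)$ is nondecreasing on $[0,1-\mu]$. Hence $\rho=\psi(\beta)\le\psi(1-\mu)=(1-\mu)^\tau$. It remains to show that $|p_\tau(z)|\le\rho$ for $z\in[\mu,1]$.

\head{Case 1: $\zeta\le b-e$.} If $\zeta e=0$, then $p_\tau=\zeta^\tau\le b^\tau$. Otherwise put $A=\zeta^2/(e(b-e))$. The cross terms cancel, and
\[
p_{j+1}^2+Aw_{j+1}^2=\frac{\zeta^2b}{b-e}\,p_j^2+b(b-e)Aw_j^2\le b^2(p_j^2+Aw_j^2).
\]
In both situations $|p_\tau|\le b^\tau\le\beta^\tau\le\rho$.

\head{Case 2: $\zeta>b-e$.} Here $\zeta>0$, so $\mu<1$ and $\beta>0$. The characteristic polynomial of the recursion is $\pi(r)=r^2-Tr+\zeta b$, with $T=\zeta+b-e\in[0,2\zeta)$. Direct substitution gives
\[
\pi(\zeta)=\zeta e\ge0,\qquad\pi(\beta)=(z-\mu)\bigl((1+c)\beta-b\bigr)\ge0,\qquad\zeta b\le(1-\theta^2)b=\beta^2.
\]
Let $r_1,r_2$ be the roots, with $r=|r_1|\ge|r_2|$. Since $p_0=1$ and $p_1=\zeta$, we have $p_\tau=r_1^\tau+(\zeta-r_1)\sum_{j<\tau}r_1^jr_2^{\tau-1-j}$. The sum is real, so taking real parts gives
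\[
|p_\tau|\le r^\tau+\tau r^{\tau-1}|\zeta-\operatorname{Re}r_1|.
\]
We show that $r\le\beta$ and $r+|\zeta-\operatorname{Re}r_1|\le1-\mu$. This gives $|p_\tau|\le\psi(r)\le\rho$.

Suppose that the roots are real, and hence nonnegative. From $\pi(\zeta)\ge0$ and $\zeta>T/2$ we get $r\le\zeta$, so $r+|\zeta-r_1|=\zeta\le1-\mu$. If $r_1>\beta$, then $\pi(\beta)\ge0$ would force $r_2\ge\beta$, contrary to $r_1r_2\le\beta^2$.

Suppose that the roots are not real. Then $r=\sqrt{\zeta b}\le\beta$ and
\[
r+|\zeta-\operatorname{Re}r_1|=\sqrt{\zeta b}+\zeta-T/2=\sqrt{(1-z)b}+\tfrac12(1-z-b+cz).
\]
The last expression is nonincreasing in $z$, because $c\le1$. At $z=\mu$ the number $\beta$ is a root. There the roots are real and $\sqrt{\zeta b}\le T/2$, so the expression is at most $1-\mu$. \qed

\subsection{Proof of Theorem \ref{thm:conv}}

We first show that the solver depends regularly on $(B,E)$, whatever the conditioning of the sketch.

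\begin{lemma}\label{lem:lip}
Let $S$ satisfy Assumption~\ref{a3}. On every compact set of positive definite pairs $(B,E)$, $\mu$ is bounded away from zero. On such a set, $\tilde M$ is bounded and Lipschitz in $(B,E)$, uniformly over the values of the sketches.
\end{lemma}

\begin{proof}
Let $T,T'$ be invertible, and let $\Pi,\Pi'$ project orthogonally onto the ranges of $TS$ and $T'S$. A unit vector $Tv$ with $v\in\operatorname{range}(S)$ lies within $\|T-T'\|\|T^{-1}\|$ of $T'v$. So this number bounds $\|(I-\Pi')\Pi\|$. Since $\Pi-\Pi'=(I-\Pi')\Pi-\Pi'(I-\Pi)$, we get
\[
\|\Pi-\Pi'\|\le(\|T^{-1}\|+\|T'^{-1}\|)\|T-T'\|.
\]
With $T=E^{-1/2}B$, this shows that $\tilde Z$ and $Z$ are Lipschitz, uniformly in $S$. If $v^\top Zv=0$, then $S^\top T^\top v=0$ almost surely, so $v=0$. By compactness, $\mu$ is bounded away from zero. Hence $\mu,\nu,b,c$ are Lipschitz, and the claim follows from \eqref{hat}.
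\end{proof}

Let $U$ be either $f-f^\star$ or $\|x-\xs\|_{E^\star}^2$, and write $U_t=U(x_t)$ and $\nabla U_t=\nabla U(x_t)$. Both functions are coercive, have Lipschitz gradients, and have $\xs$ as their only critical point. Both satisfy $\|\nabla f\|\le C\|\nabla U\|$ and $\|\nabla U\|^2+f-f^\star\le CU$. For a constant $c_0>0$ define
\[
D_t=\bigl\{\nabla U_t^\top M_t\nabla f_t\ge c_0\|\nabla U_t\|^2\bigr\}\in\F_{t-1}.
\]
We have $\E_t[\tilde M_tg_t]=M_t\nabla f_t$ and $\E_t\|\tilde M_tg_t\|^2\le C(1+U_t)$. So Taylor's inequality gives
\begin{equation}\label{descent}
\E_tU_{t+1}\le(1+C\varphi_t\one_{D_t^c})U_t-c_0\varphi_t\|\nabla U_t\|^2+C\varphi_t^2(1+U_t).
\end{equation}
Suppose that almost surely $D_t$ occurs for all large $t$. By (F1), $U_t$ converges and $\liminf\|\nabla U_t\|=0$. The iterates are then bounded, and a subsequence tends to $\xs$. Hence $U_t\to0$ and $x_t\to\xs$. It remains to check $D_t$ in each case. By Lemmas~\ref{lem:poly} and~\ref{lem:lip}, $1-\rho_t\ge\mu_t$ is bounded away from zero.

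\head{Cases (i) and (iv).} Take $U=f-f^\star$. Put $v=E_t^{-1/2}\nabla f_t$ and $N=E_t^{1/2}B_t^{-1}E_t^{1/2}$. By Lemma~\ref{lem:poly} and (F2), in case (iv),
\[
\nabla f_t^\top M_t\nabla f_t=v^\top(I-p_\tau(Z_t))Nv\ge v^\top Nv-\rho_t\|v\|\|Nv\|\ge\delta\,v^\top Nv\ge\frac{\delta}{\Upsilon_H}\|\nabla f_t\|^2.
\]
Case (i) is the special case $\chi_t=1$.

\head{Case (ii).} We use the usual symmetry argument for Gaussian sketches. Choose an orthonormal basis in which $B_t$ and $E_t$ are diagonal. If $Q$ is a diagonal sign matrix in this basis, replacing $S$ by $QS$ replaces $\tilde Z_t$ by $Q\tilde Z_tQ$. Hence $Z_t=QZ_tQ$ for all such $Q$, and $Z_t$ is diagonal. So $M_t$ is diagonal with entries at least $(1-\rho_t)/\Upsilon_H$, and $U=f-f^\star$ works again.

\head{Case (iii).} We first record a bound that holds for general $F$. Put $G=I-K^\star=M^\star B^\star$ and $\epsilon_t=\|\Delta_t\|+\|B_t-B^\star\|+\|E_t-E^\star\|$. By Assumption~\ref{a1} and Lemma~\ref{lem:lip},
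\begin{equation}\label{delta}
\delta_t:=G\Delta_t-M_t\nabla f_t=M^\star(B^\star\Delta_t-\nabla f_t)+(M^\star-M_t)\nabla f_t\quad\text{satisfies}\quad\|\delta_t\|\le C\epsilon_t\|\Delta_t\|.
\end{equation}
By Lemma~\ref{lem:poly}, $E^\star G=(E^\star)^{1/2}(I-p_\tau(Z^\star))(E^\star)^{1/2}\succ0$. So for $U=\|x-\xs\|_{E^\star}^2$ there are constants $c_0,\bar\epsilon>0$ with
\begin{equation}\label{local}
\{\epsilon_t\le\bar\epsilon\}\subset D_t.
\end{equation}
In case (iii) we have $\nabla f_t=B^\star\Delta_t$, so the term $\|\Delta_t\|$ can be dropped from $\epsilon_t$. The sampled Hessians are i.i.d., so $B_t\to B^\star$ almost surely. Hence $D_t$ occurs for all large $t$. \qed

\section{Proofs in Section \ref{sec:inf}}

In this appendix, almost-sure statements and the symbols $O_p,o_p$ refer to $\PP_\C$. Expectations refer to $\PP$.

\begin{lemma}\label{lem:rates}
Under Assumptions~\ref{a1}--\ref{a3}, $B_t\to B^\star$ almost surely. If also $E_t\to E^\star$ almost surely, then $\sum_{i<t}(\|\Delta_i\|^2+\|B_i-B^\star\|^2)=O_p(t^{1-\varphi})$. In particular, $E_t=B_t$ satisfies Assumption~\ref{a4}.
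\end{lemma}

\begin{proof}
Put $N_i=\nabla^2F(x_i;\xi_i)-\nabla^2f(x_i)$ and $\bar N_t=\frac1t\sum_{i<t}N_i\one\{\|\Delta_i\|\le r_0\}$. This is an average of martingale differences with bounded second moments. Hence $\bar N_t\to0$ almost surely and $\E\|\bar N_t\|^2\le C/t$. On $\C$ only finitely many of the indicators vanish, so
\begin{equation}\label{Bt}
\|B_t-B^\star\|\le C\|\bar N_t\|+\frac{O(1)}t+\frac Ct\sum_{i<t}\|\Delta_i\|\to0.
\end{equation}

Now take $U=\|x-\xs\|_{E^\star}^2$ and $\sigma_n=\inf\{t\ge n:\epsilon_t>\bar\epsilon\}$. By \eqref{descent} and \eqref{local}, the numbers $a_t=\E[U_t\one\{\sigma_n>t\}]$ satisfy $a_{t+1}\le(1-c_1\varphi_t)a_t+C\varphi_t^2$ for $t\ge n$, with $c_1>0$. By (F3), $a_t=O(\varphi_t)$. Since $\PP_\C(\sigma_n=\infty)\to1$ as $n\to\infty$, Markov's inequality gives $\sum_{i<t}\|\Delta_i\|^2=O_p(t^{1-\varphi})$.

Finally, Hardy's inequality states that $\sum_{n\le t}(\frac1n\sum_{i<n}\|\Delta_i\|)^2\le4\sum_{i<t}\|\Delta_i\|^2$. With \eqref{Bt} it gives $\sum_{i<t}\|B_i-B^\star\|^2=O_p(\log t+t^{1-\varphi})$.
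\end{proof}

\subsection{Proof of Theorem \ref{thm:fclt} and Corollary \ref{cor:rs}}

Let $g_t^\star=\nabla F(\xs;\xi_t)$, and let $\tilde M_t^\star$ be $\tilde M^\star$ computed from the sketches of iteration $t$. The vectors $\zeta_t=-\tilde M_t^\star g_t^\star$ are i.i.d.\ and centered, and $G^{-1}\zeta_t$ has covariance $\Xi^\star$. We write \eqref{update} as
\[
\Delta_{t+1}=(I-\varphi_tG)\Delta_t+\varphi_tu_t,\qquad u_t=\zeta_t+\delta_t+v_t,
\]
where $\delta_t$ is defined in \eqref{delta} and $v_t$ is $\tilde M_t^\star g_t^\star-\tilde M_tg_t$ minus its conditional mean.

Lemma~\ref{lem:rates} and Assumption~\ref{a4} give $\sum_{i<t}\epsilon_i^2=o_p(t^\varphi)$, because $1-\varphi<\varphi$. By \eqref{delta} and the Cauchy--Schwarz inequality,
\[
\sum_{i<t}\|\delta_i\|=o_p(t^{\varphi/2})\,O_p(t^{(1-\varphi)/2})=o_p(\sqrt t).
\]
Integrating $\nabla^2F$ along a segment gives $\E_t\|g_t-g_t^\star\|^2\le C\|\Delta_t\|^2$ when $\|\Delta_t\|\le r_0$. By Lemma~\ref{lem:lip}, in that case $\E_t\|v_t\|^2\le C\epsilon_t^2$, which tends to zero. So $v\simeq0$ by (F4), and therefore $u\simeq\zeta$.

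By (F5) and Lemma~\ref{lem:poly}, Lemma~\ref{lem:avg}(c) applies and gives $\Delta\simeq G^{-1}\zeta$. A second use of (F5) proves the theorem.

For the corollary, note that $\Xi^\star-\Omega^\star=G^{-1}\E[(\tilde K^\star-K^\star)\Omega^\star(\tilde K^\star-K^\star)^\top]G^{-\top}\succeq0$, so $w^\top\Xi^\star w>0$. With $X_t(r)=t^{-1/2}\sum_{i<\lfloor rt\rfloor}w^\top\Delta_i$, the statistic equals $X_t(1)\{\frac1t\sum_{i=1}^t(X_t(\frac it)-\frac itX_t(1))^2\}^{-1/2}$. The claim follows from the continuous mapping theorem, as in \cite{Lee,DRDN}. \qed

\subsection{Proof of Theorem \ref{thm:ga}}

\head{Convergence.} As in \cite{WYN}, we follow the iterate together with a tracking error. Put $e_t=\bar g_{t-1}-\nabla f_t$, which is $\F_{t-1}$-measurable. Then $\bar g_t=\nabla f_t+(1-\eta_t)e_t+\eta_t(g_t-\nabla f_t)$, so
\begin{equation}\label{gbar}
\E_t\|\bar g_t\|^2\le C\bigl(\|\nabla f_t\|^2+\|e_t\|^2+\eta_t^2(1+U_t)\bigr).
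\end{equation}
Also $e_{t+1}=(\bar g_t-\nabla f_t)+(\nabla f_t-\nabla f_{t+1})$, and the second term has norm at most $C\varphi_t\|\bar g_t\|$. We apply $\|a+b\|^2\le(1+\eta_t)\|a\|^2+2\eta_t^{-1}\|b\|^2$ and use $\varphi_t=o(\eta_t)$. For large $t$ this gives
\begin{equation}\label{erec}
\E_t\|e_{t+1}\|^2\le(1-\eta_t/2)\|e_t\|^2+C\varphi_t^2\eta_t^{-1}\|\nabla f_t\|^2+C\eta_t^2(1+U_t).
\end{equation}
By Young's inequality, \eqref{descent} now holds with $c_0/2$ in place of $c_0$ and an extra term $C\varphi_t\|e_t\|^2$. Put $\tilde U_t=U_t+L(\varphi_t/\eta_t)\|e_t\|^2$, with $L$ a large constant. Since $\varphi_t/\eta_t\downarrow0$, combining the two inequalities gives, for large $t$,
\begin{equation}\label{descent2}
\E_t\tilde U_{t+1}\le(1+C\varphi_t\one_{D_t^c})\tilde U_t-\tfrac{c_0}4\varphi_t\bigl(\|\nabla U_t\|^2+\|e_t\|^2\bigr)+C\varphi_t\eta_t(1+U_t).
\end{equation}
The verification of $D_t$ in cases (i)--(iv) is unchanged, and $\sum\varphi_t\eta_t<\infty$. By (F1), $\tilde U_t$ converges, and $\|\nabla U_t\|+\|e_t\|\to0$ along a subsequence. As before, this gives $\tilde U_t\to0$, so $\PP(\C)=1$.

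\head{Rates.} We repeat the proof of Lemma~\ref{lem:rates} with \eqref{descent2} in place of \eqref{descent}. By (F3), $\E[\tilde U_t\one\{\sigma_n>t\}]=O(\eta_t)$. Then \eqref{erec} and (F3) give the same bound for $\|e_t\|^2$, and \eqref{gbar} gives it for $\|\bar g_t\|^2$. Hence
\[
\sum_{i<t}\bigl(\|\Delta_i\|^2+\|B_i-B^\star\|^2+\|\bar g_i\|^2+\E_i\|\bar g_i\|^2\bigr)=O_p(t^{1-\eta}),\qquad\sum_{i<t}\epsilon_i^2=o_p(t^\eta).
\]
Since $\eta>1/2$, the first bound also verifies the assumption on the metric when $E_t=B_t$.

\head{Linearization.} Put $\hat e_t=\bar g_{t-1}-B^\star\Delta_t$. The rates have three consequences:
\begin{equation}\label{three}
\tilde M\bar g\simeq M^\star\bar g,\qquad g-B^\star\Delta\simeq g^\star,\qquad\bar g\simeq\hat e+B^\star\Delta.
\end{equation}
For the first, apply (F4) to $(\tilde M_t-M_t)\bar g_t$ and the Cauchy--Schwarz inequality to $(M_t-M^\star)\bar g_t$. For the second, apply (F4) to $g_t-\nabla f_t-g_t^\star$ and use $\|\nabla f_t-B^\star\Delta_t\|\le C\|\Delta_t\|^2$. The third holds because the difference telescopes and $\max_{i<t}\|\bar g_i\|=o_p(\sqrt t)$.

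The recursions can be written exactly as
\begin{align*}
\Delta_{t+1}&=(I-\varphi_tG)\Delta_t+\varphi_tu_t,&u_t&=G\Delta_t-\tilde M_t\bar g_t,\\
\hat e_{t+1}&=(1-\eta_t)\hat e_t+\eta_tu_t',&u_t'&=g_t-B^\star\Delta_t+(\varphi_t/\eta_t)B^\star\tilde M_t\bar g_t.
\end{align*}
By \eqref{three}, $u\simeq-M^\star\hat e$. So Lemma~\ref{lem:avg}(b) gives $|\Delta|_t+|\tilde M\bar g|_t\le C|\hat e|_t+o_p(\sqrt t)$. Next apply Lemma~\ref{lem:avg}(b) to $\hat e$, and Lemma~\ref{lem:avg}(a) to the weights $\varphi_t/\eta_t$ with a small $\epsilon$. This gives $|\hat e|_t\le O_p(\sqrt t)+\frac12|\hat e|_t$.

It follows that $|\tilde M\bar g|_t=O_p(\sqrt t)$, and then $u'\simeq g^\star$ by Lemma~\ref{lem:avg}(a). Lemma~\ref{lem:avg}(c) gives first $\hat e\simeq g^\star$ and then $G\Delta\simeq-M^\star g^\star$. That is, $\Delta\simeq-(B^\star)^{-1}g^\star$. We conclude by (F5), as before. \qed

\section{Proofs in Section \ref{sec:fail}}\label{app:fail}

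All three parts of Theorem~\ref{thm:fail} follow from one criterion.

\begin{lemma}\label{lem:crit}
Let $d=2$ and $E_t=\mathcal E(B_t)$ with $\mathcal E$ continuous. Let $S$ take finitely many values and satisfy Assumption~\ref{a3}. Suppose that $B^\circ\succ0$ and $u\in\R^2$ satisfy $u^\top(B^\circ)^{-1}u=1$ and
\begin{equation}\label{crit}
m:=-u^\top Mu>0,\qquad\det(I-K)\,(m+4)^2\le10^{-8}m^4,
\end{equation}
where $M,K$ are evaluated at $(B^\circ,\mathcal E(B^\circ))$. Then GASN fails on a regular instance with
\[
\tfrac12B^\circ\preceq\nabla^2f\preceq\bigl(\tfrac12+10^3(\tfrac12+\tfrac4m)^2\bigr)B^\circ.
\]
\end{lemma}

\subsection{Proof of Lemma \ref{lem:crit}}

We choose $f$ so that the Hessian average depends on a single scalar $\lambda_t$. We then find an annulus for $x_t$ and an interval for $\lambda_t$ that trap the process.

\head{Step 1: the objective.} Put
\[
a=\frac12+\frac{\Tr(I-K)}m,\qquad\varepsilon=\frac{\det(I-K)}{2m^2},\qquad\Lambda=10^3a^2.
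\]
Since $0<\Tr(I-K)<4$, condition \eqref{crit} gives $a\ge1/2$ and $\varepsilon a^2\le10^{-8}$. Let $h$ be the even function with $h(0)=0$ and $h''(y)=\Lambda\max(1-|y|,0)$. Define
\[
f(x)=\tfrac12x^\top Ax+h(u^\top x),\qquad A=B^\circ-\tfrac12uu^\top.
\]
Then $\xs=0$, and the Hessian bounds follow from $uu^\top\preceq B^\circ$. Also $u^\top A^{-1}u=2$ and $\det A=\frac12\det B^\circ$. For $t\ge1$,
\[
B_t=A+\lambda_tuu^\top,\qquad\lambda_t=\frac1t\sum_{i<t}h''(u^\top x_i)\in[0,\Lambda].
\]
Let $M_\lambda,K_\lambda$ be the values of $M,K$ at $B=A+\lambda uu^\top$. They are continuous in $\lambda$ by Lemma~\ref{lem:lip}, and $\lambda=1/2$ corresponds to $B^\circ$. Let $\Phi_s^\lambda$ be the flow of $\dot x=-M_\lambda\nabla f(x)$, and define the time average
\[
\bar h_T(\lambda,x)=\frac1T\int_0^Th''(u^\top\Phi_s^\lambda x)\,ds.
\]

\head{Step 2: Li\'enard form.} Put $m_\lambda=-u^\top M_\lambda u$ and $N_\lambda=M_\lambda A$. The Jacobian of the vector field at $0$ is $-M_\lambda(A+\Lambda uu^\top)$. Its determinant is positive, and its trace is
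\[
j(\lambda)=(\Lambda-\lambda)m_\lambda-\Tr(I-K_\lambda).
\]
We have $j(1/2)=m(\Lambda-a)>0$. Let $\lambda_0$ be the largest zero of $j$ in $[0,1/2]$, and let $\lambda_0=0$ if there is none.

For $\lambda\in[\lambda_0,1/2]$ we have $j(\lambda)\ge0$, so $m_\lambda>0$. Hence $\Tr N_\lambda=\Tr(I-K_\lambda)+\lambda m_\lambda>0$, and also $\det N_\lambda>0$. Thus $-N_\lambda$ is a stable matrix. Since $h'$ is bounded, variation of constants gives constants $C_1\ge1$ and $c_1>0$ with
\begin{equation}\label{absorb}
\|\Phi_s^\lambda x\|\le C_1e^{-c_1s}\|x\|+C_1\qquad(s\ge0,\ \lambda_0\le\lambda\le1/2).
\end{equation}
Put $R=4C_1$ and $R'=C_1R+C_1$.

For such $\lambda$, let $y=u^\top x$ and $w=u^\top((\Tr N_\lambda)I-N_\lambda)x/m_\lambda$. These are linear coordinates. Otherwise $u^\top N_\lambda=ru^\top$ for a real eigenvalue $r$, necessarily positive, and then $-m_\lambda=u^\top N_\lambda A^{-1}u=2r>0$. We use the identity $((\Tr N)I-N)N=(\det N)I$ and rescale time by the factor $m_\lambda$. The flow becomes
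\begin{equation}\label{lienard}
\dot y=w-\ell(y),\qquad\dot w=-\varepsilon_\lambda(y+2h'(y)),\qquad\ell(y)=a_\lambda y-h'(y),
\end{equation}
with $a_\lambda=\Tr N_\lambda/m_\lambda$ and $\varepsilon_\lambda=\det N_\lambda/m_\lambda^2$. At $\lambda=1/2$ these equal $a$ and $\varepsilon$. The energy $Q=w^2/2+\varepsilon_\lambda(y^2/2+2h(y))$ satisfies
\begin{equation}\label{energy}
\dot Q=-\varepsilon_\lambda(y+2h'(y))\,\ell(y).
\end{equation}
The only invariant subset of $\{y=0\}$ is the origin. We will use LaSalle's principle \cite{Khalil}: if $Q$ is monotone along a bounded orbit, then the limit set of the orbit is an invariant set on which $\dot Q=0$.

\head{Step 3: at $\lambda=1/2$ the average curvature is small.} We claim that for every compact set $\mathcal A$ not containing $0$,
\begin{equation}\label{upper}
\limsup_{T\to\infty}\ \sup_{x\in\mathcal A}\bar h_T(1/2,x)\le1/10.
\end{equation}
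We work with \eqref{lienard}. Put $\Gamma=h'(1)=\Lambda/2\ge125$ and $J=-\ell(1)=\Gamma-a\ge0.99\Gamma$. On $[0,1]$ we have $h'(y)=\Gamma(2y-y^2)$. So $\ell<0$ on $(0,1]$, and
\begin{equation}\label{ellmin}
\ell(y)=-J-a(1-y)+\Gamma(1-y)^2\ge-J-\frac{a^2}{4\Gamma}=-J-\frac1{2000}\qquad(0\le y\le1).
\end{equation}

\emph{Every nonzero orbit leaves the strip $|y|\le1$.} In the strip, \eqref{energy} gives $\dot Q\ge0$, with equality only at $y=0$. An orbit that stays there is bounded by \eqref{absorb}, so it tends to the origin by LaSalle's principle. This is impossible, since $Q$ is positive and nondecreasing. The first time at which $|y|>1$ is upper semicontinuous in the starting point, so it is bounded on $\mathcal A$.

\emph{Each later visit to the strip is a short crossing.} By symmetry, suppose that the orbit arrives at $y=1$ from the right. Then $\dot y\le0$, so $w\le-J$. While $y\in[1/2,1]$ we have $\dot w\le-\varepsilon\Gamma$, so the orbit cannot return to $y>1$. After time $1/(1000\varepsilon\Gamma)$ in this range, \eqref{ellmin} gives $\dot y\le-1/2000$. So it reaches $y=1/2$ within total time $1/(1000\varepsilon\Gamma)+1000$, with $w\le-J$.

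On $[-1,1/2]$ we have $\ell\ge-0.75\Gamma$ and $|\dot w|\le3\varepsilon\Gamma$. During the next unit of time in this range, therefore, $w\le-0.9\Gamma$ and $\dot y\le-0.15\Gamma$. So the orbit leaves through $y=-1$ within that unit, with $w<0$. Since $\Lambda\le10^{-5}/\varepsilon$, the integral of $h''$ over the crossing is at most
\[
\Lambda\Bigl(\frac1{1000\varepsilon\Gamma}+1001\Bigr)\le\frac1{50\varepsilon}.
\]

\emph{Crossings are far apart.} Suppose that the orbit leaves at $y=-1$ with $w=-w_0<0$. While $y\le-1$, $w$ increases and $\dot y=w-a(y+1)-J$. Hence $|y+1|\le(w_0+J)/a\le2(w_0+J)$, and
\[
\dot w=\varepsilon(|y|+2\Gamma)\le5\varepsilon(w_0+J).
\]
A return to $y=-1$ requires $\dot y\ge0$ there, that is, $w\ge J$. This takes time at least $1/(5\varepsilon)$. Since $h''$ vanishes outside the strip, the last two estimates prove \eqref{upper}.

\head{Step 4: a trapping region.} We construct an annulus $\mathcal A=\{r\le\|x\|\le R\}$, an interval $\mathcal I=[\lambda_-,1/2]$, a time $T$ and a small $\iota\in(0,0.1)$ such that, for all $x\in\mathcal A$:
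\begin{itemize}
\item[(T1)] $2r\le\|\Phi_T^\lambda x\|\le R/2$ for $\lambda\in\mathcal I$;
\item[(T2)] $\bar h_T(\lambda,x)\le1/3$ for $\lambda\in[1/2-\iota,1/2]$;
\item[(T3)] either $\lambda_-=0$, or $\bar h_T(\lambda,x)\ge1$ for $\lambda\in[\lambda_-,\lambda_-+\iota]$.
\end{itemize}

If $j$ has no zero in $[0,1/2]$, take $\lambda_-=0$ and $T_1=1$. Otherwise $j(\lambda_0)=0$, which means $a_{\lambda_0}=\Lambda$. At this parameter $y\ell(y)>0$ for all $y\neq0$. By \eqref{energy} and LaSalle's principle, the origin is then globally asymptotically stable, so it attracts compact sets uniformly. As $h''(0)=\Lambda>2$, there is $T_1$ with $\bar h_{T_1}(\lambda_0,x)\ge2$ for $\|x\|\le R'$. By continuity, $\bar h_{T_1}(\lambda,x)\ge1$ for these $x$ and all $\lambda\in[\lambda_0,\lambda_0+2\iota_0]$, where $\iota_0>0$ and $\lambda_0+2\iota_0<1/2$. Take $\lambda_-=\lambda_0+\iota_0$. Orbits from $\|x\|\le R$ stay in $\|x\|\le R'$. So (T3) holds whenever $T$ is a multiple of $T_1$ and $\iota\le\iota_0$.

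On $\mathcal I$ we have $j>0$. So both eigenvalues of the Jacobian $\mathsf J_\lambda$ at the origin have positive real part. The solution $P_\lambda$ of $\mathsf J_\lambda^\top P+P\mathsf J_\lambda=I$ is positive definite and continuous in $\lambda$. In a fixed small ball, $x^\top P_\lambda x$ increases along the flow at rate at least $\|x\|^2/2$. Choose a common level whose ellipses lie in this ball. Nonzero orbits leave these ellipses and never re-enter them, and the exit time is uniformly bounded for starting points bounded away from $0$. Choose $r<R/4$ so that all the ellipses contain the ball of radius $2r$. With \eqref{absorb}, this gives (T1) for all large $T$.

Finally, by \eqref{upper}, we can fix a large multiple $T$ of $T_1$ with $\bar h_T(1/2,\cdot)\le1/4$ on $\mathcal A$. Continuity gives (T2) for small $\iota$.

\head{Step 5: the iterates stay in the region.} We compare the iterates with the flow, as in the ODE method \cite{Benaim}. Write
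\[
x_{t+1}=x_t-\varphi_tM_{\lambda_t}\nabla f(x_t)+\varphi_tv_t.
\]
Here $v_t$ is a martingale difference whose conditional variance is bounded when $\|x_t\|\le R'+1$. Fix a large $t_0$ and put $Y_n=\sum_{t=t_0}^{n-1}\varphi_tv_t\one\{\|x_t\|\le R'+1\}$. Below, $o(1)$ denotes terms bounded by deterministic quantities that tend to zero as $t_0\to\infty$. Since $\sum\varphi_t^2<\infty$, Doob's inequality shows that an event $\mathcal G=\{\sup_n\|Y_n\|\le o(1)\}$ has probability at least $1/2$ given $\F_{t_0-1}$.

Let $t_{k+1}$ be the first $n$ with $\sum_{t=t_k}^{n-1}\varphi_t\ge T$. Then $t_{k+1}-t_k=O(t_k^\varphi)$. So on each window $[t_k,t_{k+1}]$ we have $\lambda_t=\lambda_{t_k}+o(1)$ and $\varphi_t/\varphi_{t_k}=1+o(1)$.

Suppose that $\mathcal G$ occurs and $(x_{t_k},\lambda_{t_k})\in\mathcal A\times\mathcal I$. The discrete Gronwall inequality gives, uniformly in $k$,
\[
x_t=\Phi_{s_t}^{\lambda_{t_k}}x_{t_k}+o(1),\qquad s_t=\sum_{i=t_k}^{t-1}\varphi_i,\qquad t_k\le t\le t_{k+1}.
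\]
This holds at first only until $\|x_t\|>R'+1$, and it shows that no such exit occurs. By (T1), $x_{t_{k+1}}\in\mathcal A$. With $\omega_k=1-t_k/t_{k+1}=o(1)$, a Riemann sum approximation gives
\[
\lambda_{t_{k+1}}=(1-\omega_k)\lambda_{t_k}+\omega_k\bigl(\bar h_T(\lambda_{t_k},x_{t_k})+o(1)\bigr).
\]
So $\lambda$ changes by $o(1)$ over the window. It decreases near $1/2$ by (T2). It increases near $\lambda_-$ by (T3) if $\lambda_->0$, and it is never negative. Hence $\lambda_{t_{k+1}}\in\mathcal I$.

The flow from $\mathcal A$ stays away from $0$ over bounded times. By induction on $k$, the norms $\|x_t\|$, $t\ge t_0$, lie between a positive constant and $R'+1$ on the event
\[
\mathcal T=\mathcal G\cap\{(x_{t_0},\lambda_{t_0})\in\mathcal A\times\mathcal I\}.
\]

\head{Step 6: the region is reached.} With positive probability, all $\tau$ sketches of iteration $t$ equal any given value $S$ in the support. Then \eqref{hat}, with $p_\tau(0)=1$ and $p_\tau(1)=0$, gives $I-\tilde K_t=E_t^{-1/2}\tilde Z_tE_t^{1/2}$. As $\xi_t$ varies, the step $x_{t+1}-x_t$ therefore ranges over the whole subspace $E_t^{-1}B_t\operatorname{range}(S)$. These subspaces together span $\R^2$.

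In particular, one step can give $u^\top x_{t+1}$ any prescribed value. We use this to make $h''(u^\top x_i)$ equal to the midpoint of $\mathcal I$ for $1\le i\le t_0-2$. Both $B_{t_0-2}$ and $B_{t_0-1}$ are now determined. We can take the last two steps along independent directions and place $x_{t_0}$ in the interior of $\mathcal A$. Then $\lambda_{t_0}$ is within $2\Lambda/t_0$ of the midpoint, so it is in the interior of $\mathcal I$ for large $t_0$. Given the sketches, $(x_{t_0},\lambda_{t_0})$ is continuous in $(\xi_0,\ldots,\xi_{t_0-1})$, which has full support. Hence $\PP(\mathcal T)>0$.

\head{Step 7: the averages are not tight.} Fix $q\in(1/2,\varphi)$ and put $n_t=\lfloor t^q\rfloor$. The martingale $Y_n$ converges almost surely, and $n_t\varphi_t\to0$. So $\max_{i\le n_t}\|x_{t+i}-x_t\|\to0$ almost surely on $\mathcal T$. As $\|x_t\|$ is bounded below there,
\[
t^{-1/2}\bigl\|(t+n_t)\bar x_{t+n_t}-t\bar x_t\bigr\|=t^{-1/2}\Bigl\|\sum_{i=t}^{t+n_t-1}x_i\Bigr\|\to\infty\qquad\text{almost surely on }\mathcal T.
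\]
If $\sqrt t\,\bar x_t$ were tight, the left side would be tight too. \qed

\subsection{Proof of Theorem \ref{thm:fail}}

For (a) and (c) we use a mixture sketch. Fix $q\in\R^2\setminus\{0\}$. Let $S=I$ with probability $\gamma_S$, and otherwise let $S$ have columns $q$ and $0$. Let $\Pi$ project orthogonally onto $E^{-1/2}Bq$. Then $Z=\Pi+\gamma_S(I-\Pi)$ and $\E[\tilde ZZ^{-1}\tilde Z]=I$. So $\mu=\gamma_S$ and $\nu=1/\gamma_S$ for all $(B,E)$. It follows that $c=0$, $p_\tau(z)=(1-z)^\tau$ and $\rho=(1-\gamma_S)^\tau$. Therefore
\begin{equation}\label{mix}
p_\tau(Z)=\rho(I-\Pi),\qquad\det(I-K)=1-\rho,\qquad M=(1-\rho)B^{-1}+\rho\,\frac{E^{-1}Bqq^\top}{q^\top BE^{-1}Bq}.
\end{equation}

\head{Proof of (a).} Take $\chi=10^{10}\rho^{-2}$, $B^\circ=\operatorname{diag}(\chi,1)$, $q=(1/\chi,1)^\top$ and $u=(\sqrt\chi,-1)^\top/\sqrt2$. Then $I-\Pi$ projects onto $(1,-1)^\top$, and \eqref{mix} gives
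\[
m=\frac{\rho(1+\sqrt\chi)^2}{4\sqrt\chi}-1\ge24999.
\]
So \eqref{crit} holds. The resulting objective satisfies $\frac12B^\circ\preceq\nabla^2f\preceq251B^\circ$. Hence we may take $\Upsilon_H/\gamma_H=502\chi\le C_0^2\rho^{-2}$.

\head{Proof of (b).} Let $B^\circ=\bigl(\begin{smallmatrix}\chi&\vartheta\\\vartheta&1\end{smallmatrix}\bigr)$ with $\vartheta>0$ fixed, and let $\chi\to\infty$. The two values of $\tilde Z$ tend to the projections onto $(1,0)^\top$ and $(\vartheta,1)^\top$. Their mean $Z_\infty$ has a positive off-diagonal entry and positive eigenvalues $z_\pm=\frac12(1\pm\vartheta/\sqrt{1+\vartheta^2})$. So $\mu$ and $\nu$ converge, and $K\to p_\tau(Z_\infty)$, where $p_\tau$ is formed with the limiting parameters. The off-diagonal entry of this limit is
\[
k=\frac{p_\tau(z_+)-p_\tau(z_-)}{z_+-z_-}\,(Z_\infty)_{12}.
\]
Recall that $p_\tau(0)=1$, $p_\tau(1)=0$, and the coefficients of $p_\tau$ are bounded in terms of $\tau$. So we can fix $\vartheta$ large enough that $k<0$.

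Let $v=(-\chi^{-1/2},1)^\top$ and $u=B^\circ v/\|v\|_{B^\circ}$. Then $\|v\|_{B^\circ}^2\to2$ and
\[
m=\frac{v^\top B^\circ Kv}{\|v\|_{B^\circ}^2}-1=\bigl(\tfrac12|k|+o(1)\bigr)\sqrt\chi\to\infty.
\]
Since $\det(I-K)<4$, condition \eqref{crit} holds for large $\chi$.

\head{Proof of (c).} The solver is unchanged when $E$ is multiplied by a positive scalar. So if $\mathcal E(B)$ is always a multiple of $B$, Theorem~\ref{thm:conv}(i) rules out failure.

Otherwise, choose $B^\circ$ such that $T=\mathcal E(B^\circ)^{-1}B^\circ$ is not a multiple of $I$. Choose $q$ so that $q$ and $Tq$ are linearly independent. There is then a vector $u$ with $(u^\top Tq)(q^\top u)<0$, and we normalize it so that $u^\top(B^\circ)^{-1}u=1$. Let $\gamma_S\to0$, so that $\rho\to1$. By \eqref{mix}, $m$ tends to a positive limit while $\det(I-K)\to0$. So \eqref{crit} holds for small $\gamma_S$. \qed

\medskip
Finally, take $n$ copies of the instance in (a), with a separable objective on $\R^{2n}$, the same starting point in each block, and a block-diagonal sketch with independent blocks. The parameters $\mu=\gamma_S$ and $\nu=1/\gamma_S$ and the ratio $\Upsilon_H/\gamma_H$ are unchanged, and the blocks evolve independently. So the probability of convergence is at most $(1-\PP(\mathcal T))^n$, which tends to zero as $n\to\infty$.

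\end{document}
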